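\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prp}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{rmq}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\title{A short Gaussian proof of the minimax rates for the purity in noisy quantum homodyne tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of M\'eziani's minimax bounds for estimating the integral of a squared Wigner function from noisy homodyne data. The lower bound compares a thermal state with a mixture of squeezed states, and rests on one formula for Gaussian conditioning. It is stronger than the original: the constant $1/16$ becomes $1/4$, and a logarithmic loss disappears. The original upper bound tacitly assumes that the state is phase invariant. We prove it under this assumption and show that it is false otherwise. When the smoothness exponent exceeds one, no other estimator can restore it.
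\end{abstract}
\textbf{AMS 2000 subject classifications:} 62G05, 62G20, 81V80.\\
\textbf{Key Words:} Deconvolution, minimax risk, purity, quadratic functional, quantum homodyne tomography, squeezed state, Wigner function.

\section{Introduction}

The state of a mode of light is a positive operator $\rho$ of trace one on $\mathbb{L}_2(\mathbb{R})$. The same information is carried by its Wigner function $W_\rho$, a real function on the plane whose one-dimensional marginals are sampled by homodyne tomography. The quantity $d^2=\int W_\rho^2=\mathrm{Tr}(\rho^2)/(2\pi)$ measures the purity of the state.

M\'eziani (2006) \cite{Mez} studied the estimation of $d^2$ from data with Gaussian noise, when the Fourier transform of $W_\rho$ decays like $e^{-\alpha|w|^r}$. The main result, Theorem~1 of \cite{Mez}, gives upper and lower bounds for the risk. They match up to a constant for $r<2$, and up to a power of $\log n$ for $r=2$. Everything we say about \cite{Mez} refers to the arXiv version; we have not compared it with the journal version.

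The difficult half is the lower bound, because the hypotheses must come from positive operators. The proof in \cite{Mez} follows the scheme of Butucea and Tsybakov (2007) \cite{BT}, with the states of Butucea \textit{et al.} (2007) \cite{BGA}. A heavy-tailed state is perturbed by a function with compactly supported Fourier transform. Four lemmas are imported from \cite{BGA}, on the tails, the smoothness and the matrix entries of that state, and on the Laguerre coefficients of the perturbation. Lower bounds for estimating $W_\rho$ itself in global norms were later given by Lounici \textit{et al.} (2015) \cite{LMP}.

We keep from \cite{BT} the idea of two hypotheses that differ near the cut-off frequency $T$. Ours are a Gaussian density of variance $T^2$ and its product with $1+\eps\cos(Tq)$, averaged over rotations. Modulated Gaussians of this kind are known in quantum learning theory, as the three-peak channels of Oh \textit{et al.} (2024) \cite{Oh} and the three-peak states of Coroi and Oh (2025) \cite{CO}. Here a single formula, the conditional mean of the cosine of a Gaussian variable, shows both that the hypotheses are states and that their likelihood ratio is uniformly close to one. No matrix entries, Laguerre polynomials or tail estimates are needed, and no lemma of \cite{BGA,BT,Mez} is used.

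The statement of \cite{Mez} needs one correction. Its estimator does not use the observed phases, and Section~8.1 of \cite{Mez} identifies the law of an observation with its conditional law given the phase. This is valid only for phase-invariant states, and the upper bound is false on the full class. We therefore prove the lower bound in full, and the upper bound whenever this identification holds (Theorem~\ref{th:main}). We show separately that a restriction is unavoidable (Theorem~\ref{th:false}).

Sections~\ref{s:pre}--\ref{s:est} set up the model and the estimator. The results are stated in Section~\ref{s:main} and illustrated in Section~\ref{s:ex}. Theorem~\ref{th:main} is proved in Sections~\ref{s:up} and~\ref{s:low}. Section~\ref{s:false} completes the proof of Theorem~\ref{th:false} and is not needed for Theorem~\ref{th:main}.

\section{Preliminaries}\label{s:pre}

For a class $\mathcal{C}$ of Wigner functions, the maximal risk of an estimator $\widehat d_n^2$ and the minimax risk are
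\[
\R(\widehat d_n^2;\mathcal{C})=\sup_{W_\rho\in\mathcal{C}}E_\rho|\widehat d_n^2-d^2|^2,
\qquad
\R^*(\mathcal{C})=\inf_{\widehat d_n^2}\R(\widehat d_n^2;\mathcal{C}).
\]
We write $z=(q,p)$, $e_\phi=(\cos\phi,\sin\phi)$ and $\widetilde W(w)=\int e^{iw\cdot z}W(z)\,dz$. The density of $\mathcal{N}(0,v)$ is $g_v$. The letters $c,C$ denote positive constants that depend only on the parameters $\alpha,r,L,\eta$ below.

\section{Statistical context}

\subsection{Problem formulation}

The phase $\Phi$ is uniform on $[0,\pi]$. Given $\Phi=\phi$, the variable $X$ has characteristic function $t\mapsto\widetilde W_\rho(te_\phi)$. We observe $n$ independent copies $(Y_k,\Phi_k)$ of $(Y,\Phi)$, where $Y=\sqrt\eta X+\sqrt{(1-\eta)/2}\,\xi$. The efficiency $\eta\in(0,1)$ is known, and $\xi$ is an independent standard Gaussian variable. It is convenient to rescale:
\begin{equation}\label{model}
Y':=Y/\sqrt\eta=X+\sqrt{2a}\,\xi,\qquad a:=\frac{1-\eta}{4\eta}.
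\end{equation}
Fix $0<r\le2$ and $\alpha,L>0$. For $\beta\geq0$ put
\[
\|W\|_\beta^2=\frac1{4\pi^2}\int_{\mathbb{R}^2}|\widetilde W(w)|^2e^{2\beta|w|^r}dw,
\]
so that $d^2=\|W_\rho\|_0^2$. The class $\A=\A(\alpha,r,L)$ consists of the Wigner functions with $\|W_\rho\|_\alpha^2\le L$. Its rotation-invariant members, which correspond to the \emph{phase-invariant} states, form the class $\A^\circ$.

\subsection{Properties of Wigner functions and a Gaussian identity}

We use two textbook facts \cite{Leo}. A Gaussian density on $\mathbb{R}^2$ whose covariance matrix has determinant $1/4$ is a Wigner function, that of a displaced squeezed state. A mixture of Wigner functions is a Wigner function.

When $W_\rho$ is a probability density, we may take $X=Z\cdot e_\Phi$ in \eqref{model}, where $Z$ has density $W_\rho$ and is independent of $(\Phi,\xi)$.

Finally, let a real variable $A$ and a vector $B$ be jointly Gaussian. Then $A$ is conditionally Gaussian given $B$, so for real $\lambda,\nu$,
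\begin{equation}\label{gauss}
E[\cos(\lambda A+\nu)\mid B]=e^{-\lambda^2\Var(A\mid B)/2}\cos\big(\lambda E[A\mid B]+\nu\big).
\end{equation}

\section{Estimation procedure}\label{s:est}

As in Theorem~1 of \cite{Mez}, we assume from now on that either $r<2$, or $r=2$ and $\alpha<a$. We set
\[
\psi(T)=2aT^2+2\alpha T^r .
\]

\subsection{Kernel estimator}

\begin{defi}
For a cut-off $T\ge1$, let
\[
\langle f,g\rangle=\frac1{4\pi^2}\int_{-T}^T\int_0^\pi f(t,\phi)\overline{g(t,\phi)}\,|t|\,d\phi\,dt,
\qquad U_k(t,\phi)=e^{at^2+itY_k'},
\]
and define
\[
d_n^2=\frac1{n(n-1)}\sum_{k\ne\ell}\langle U_k,U_\ell\rangle .
\]
\end{defi}
After a rescaling of $t$, this is the estimator (10) of \cite{Mez} with bandwidth $\delta=1/T$. If $W_\rho\in\A^\circ$, then $Y$ is independent of $\Phi$, and \eqref{model} gives
\begin{equation}\label{mean}
E_\rho U_k(t,\phi)=\widetilde W_\rho(te_\phi).
\end{equation}

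\subsection{Bias-variance decomposition}

\begin{prp}\label{prop}
Let $W_\rho\in\A$ satisfy \eqref{mean}, and put $x=e^{\psi(T)}/n$. Then
\[
0\le d^2-E_\rho d_n^2\le Le^{-2\alpha T^r},\qquad
\Var_\rho(d_n^2)\le C(x+x^2)e^{-4\alpha T^r}.
\]
\end{prp}

\section{Main results}\label{s:main}

Let $b_n=(\log\log n)^2$ if $r<2$, and $b_n=0$ if $r=2$. Define $T_n$ and $\varphi_n$ by
\[
\psi(T_n)=\log n-b_n,\qquad \varphi_n=Le^{-2\alpha T_n^r}.
\]
Then $1/T_n$ is the bandwidth of \cite{Mez}, and $\varphi_n^2=L^2n^{-2\alpha/(a+\alpha)}$ when $r=2$. In both theorems $d_n^2$ has cut-off $T_n$.

\begin{thm}\label{th:main}
We have
\begin{gather}
\limsup_{n\to\infty}\varphi_n^{-2}\R(d_n^2;\A^\circ)\le C_u,\label{UB}\\
\liminf_{n\to\infty}\varphi_n^{-2}\R^*(\A)\ge\liminf_{n\to\infty}\varphi_n^{-2}\R^*(\A^\circ)\ge C_l,\label{LB}
\end{gather}
where
\begin{enumerate}
\item for $0<r<2$, $C_u=1$ and $C_l=1/4$;
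\item for $r=2$ and $\alpha<a$, $C_u$ is finite and $C_l$ is positive.
\end{enumerate}
\end{thm}
The lower bound of \cite{Mez} has $C_l=1/16$ in the first case, and $n\log n$ in place of $n$ in the second.

\begin{rmq}
The proof of \eqref{UB} uses phase invariance only through \eqref{mean}. The computations of \cite{Mez} treat $Y_k$, under the integral in $\phi$, as an outcome $Y_k(\phi)$ at the phase $\phi$. The model does not supply such data. If one grants them, as independent copies of a measurable process, then \eqref{mean} holds for every state and our proof gives \eqref{UB} on all of $\A$.
\end{rmq}

\begin{rmq}
For $r<2$ the constant $1/4$ is exact on $\A^\circ$. Indeed, $d_n^2+\varphi_n/2$ has bias at most $\varphi_n/2$ in absolute value and variance $o(\varphi_n^2)$, by Proposition~\ref{prop}.
\end{rmq}

The upper bound is stated in \cite{Mez} with $\A$ in place of $\A^\circ$. In the model \eqref{model} that statement fails.

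\begin{thm}\label{th:false}
\begin{enumerate}
\item For all the parameters considered, $\liminf_n\R(d_n^2;\A)>0$.
\item If $1<r\le2$, then $\varphi_n^{-2}\R^*(\A)\to\infty$.
\end{enumerate}
\end{thm}
We do not decide whether a different estimator attains the rate $\varphi_n$ on $\A$ when $r\le1$.

\section{Examples}\label{s:ex}

The vacuum, the photon number states and the thermal states are phase invariant, as is any state whose phase has been randomized.

For an example of the opposite kind, take $W_\rho(q,p)=g_v(q)g_{2v}(p)$. For a large fixed $v$ this is a Gaussian mixture of displaced vacuum states, and it belongs to $\A$ by dominated convergence. Put
\[
f(t,\phi)=\widetilde W_\rho(te_\phi)=e^{-vt^2(1+\sin^2\phi)/2}.
\]
The mean of $U_k$ is now $f^\circ(t)=\pi^{-1}\int_0^\pi f(t,\phi)\,d\phi$, the orthogonal projection of $f$ on the functions of $t$ alone. Hence
\[
d^2-E_\rho d_n^2\ \ge\ \langle f,f\rangle-\langle f^\circ,f^\circ\rangle=\langle f-f^\circ,f-f^\circ\rangle .
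\]
The right side is positive for $T=1$ and increases with $T$. This proves part~1 of Theorem~\ref{th:false}.

\section{Proof of the upper bounds}\label{s:up}

\paragraph{Proof of \eqref{UB}.}
For $T=T_n$ we have $x=e^{-b_n}\le1$. Proposition~\ref{prop} gives $\R(d_n^2;\A^\circ)\le\varphi_n^2(1+Ce^{-b_n})$, which covers both cases. \qed

\paragraph{Proof of Proposition~\ref{prop}.}
Let $f(t,\phi)=\widetilde W_\rho(te_\phi)$. By \eqref{mean} and independence, $E_\rho d_n^2=\langle f,f\rangle$. Passing from polar to Cartesian coordinates,
\[
d^2-E_\rho d_n^2=\frac1{4\pi^2}\int_{|w|>T}|\widetilde W_\rho(w)|^2dw\in[0,Le^{-2\alpha T^r}].
\]
The inner products below are real, by the symmetry $t\mapsto-t$. The variance formula for a U-statistic of order two \cite{Hoe} reads
\[
\Var(d_n^2)=\frac{4(n-2)}{n(n-1)}\Var\langle U_1,f\rangle+\frac2{n(n-1)}\Var\langle U_1,U_2\rangle .
\]
Since $|U_k|=e^{at^2}$ and $\|W_\rho\|_\alpha^2\le L$, the Cauchy--Schwarz inequality gives
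\begin{align*}
\langle U_1,f\rangle^2&\le\frac L{2\pi}\int_0^Tte^{2at^2-2\alpha t^r}dt\le Ce^{2aT^2-2\alpha T^r},\\
|\langle U_1,U_2\rangle|&\le\frac1{2\pi}\int_0^Tte^{2at^2}dt\le Ce^{2aT^2}.
\end{align*}
The first integral is bounded by l'H\^opital's rule, using $r<2$ or $\alpha<a$. The two terms of the variance are therefore at most $Cxe^{-4\alpha T^r}$ and $Cx^2e^{-4\alpha T^r}$. \qed

\section{Proofs of lower bounds}\label{s:low}

Let $P_0,P_1$ be the laws of the sample under two states. Suppose that $d^2=d_0^2$ for the first and $d^2\ge d_0^2+\Delta$ for the second, with $\Delta>0$. Put $K=E_0(dP_1/dP_0)^2$. If $\widehat d_n^2$ has risk at most $R$ under both states, the Cauchy--Schwarz inequality gives, as in Brown and Low (1996) \cite{BL},
\begin{equation}\label{two}
\Delta-\sqrt R\le E_1[\widehat d_n^2-d_0^2]\le\sqrt{KR},
\qquad\text{hence}\qquad R\ge\frac{\Delta^2}{(1+\sqrt K)^2}.
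\end{equation}

For every large $T$ we shall construct $W_0$ and $W_1$ such that
\begin{gather}
W_0,W_1\in\A^\circ,\label{c1}\\
\|W_1\|_0^2-\|W_0\|_0^2\ge(\mu+o(1))Le^{-2\alpha T^r}\quad\text{as }T\to\infty,\label{c2}\\
|\Lambda-1|\le Ce^{-\psi(T)/2}.\label{c3}
\end{gather}
Here $\Lambda$ is the likelihood ratio of one observation, $\mu=1$ if $r<2$, and $\mu=e^{-4\alpha^2}$ if $r=2$.

These conditions imply \eqref{LB}. Choose $T$ with $\psi(T)=\log n+b_n$. By \eqref{c3},
\[
K=\big(1+E_0(\Lambda-1)^2\big)^n\le\exp(Ce^{-b_n}).
\]
If $r=2$, then $T=T_n$ and $K$ is bounded, so \eqref{two} and \eqref{c2} give \eqref{LB}. If $r<2$, then $K\to1$. Moreover $2a(T^2-T_n^2)\le2b_n$ and $T_n$ is of order $\sqrt{\log n}$, so
\[
0\le T^r-T_n^r\le T_n^{r-2}(T^2-T_n^2)\to0 .
\]
We may thus take $\Delta=(1+o(1))\varphi_n$ in \eqref{two}, which gives $C_l=1/4$.

\subsection{Construction of the two states}

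Let $W_0(z)=g_{T^2}(q)g_{T^2}(p)$. Since $\widetilde W_0(w)=e^{-T^2|w|^2/2}$, dominated convergence gives $\|W_0\|_\alpha\to0$ as $T\to\infty$. Put
\[
J(z)=\frac1{2\pi}\int_0^{2\pi}\cos(Tz\cdot e_\theta)\,d\theta,\qquad V=W_0J,\qquad m=\int V=e^{-T^4/2},
\]
and define
\[
W_1=\frac{W_0+\eps V}{1+\eps m},\qquad \eps=\frac{\sqrt L-\|W_0\|_\alpha}{\|V\|_\alpha}.
\]
The first lemma gives positivity. Theorem~\ref{th:main} needs only $s=T$ and $\nu=0$.

\begin{lm}\label{pos}
Let $s\ge T\ge1$, $|\eps|\le1/2$ and $\nu\in\mathbb{R}$. The function
\[
g_{T^2}(q)g_{s^2}(p)\big(1+\eps\cos(Tq+\nu)\big)
\]
and all its rotations are positive multiples of Wigner functions.
\end{lm}

\begin{proof}
Put $\tau=1/(4s^2)$ and $\kappa=1-\tau/T^2\ge3/4$. Let $A\sim\mathcal{N}(0,T^2-\tau)$. Given $A$, let $Z$ have density $g_\tau(q-A)g_{s^2}(p)$, which is a Wigner function because $\tau s^2=1/4$. Then $Z$ has density $g_{T^2}(q)g_{s^2}(p)$, and given $Z=(q,p)$ the law of $A$ is $\mathcal{N}(\kappa q,\kappa\tau)$. By \eqref{gauss},
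\[
E[\cos(TA/\kappa+\nu)\mid Z=(q,p)]=\gamma\cos(Tq+\nu),\qquad \gamma=e^{-T^2\tau/(2\kappa)}\ge e^{-1/6}>\tfrac12 .
\]
By Bayes' formula, the function in the statement equals
\[
E\Big[\Big(1+\frac\eps\gamma\cos(TA/\kappa+\nu)\Big)\,g_\tau(q-A)g_{s^2}(p)\Big].
\]
The weight is positive, so this is a multiple of a mixture of squeezed states. A rotation does not change the determinant of a covariance matrix.
\end{proof}

We shall use the angular average
\[
h(x)=\frac1\pi\int_0^\pi e^{-x\sin^2\theta}d\theta .
\]
By Laplace's method $xh(x)^2\to1/\pi$ as $x\to\infty$. In particular, $xh(x)^2$ is bounded on $[0,\infty)$.

\begin{lm}\label{norm}
There is a constant $c_0>0$ such that, as $T\to\infty$,
\[
\|V\|_0^2\sim c_0T^{-4},\qquad \|V\|_\alpha^2\sim\mu^{-1}c_0T^{-4}e^{2\alpha T^r}.
\]
\end{lm}

\begin{proof}
For $|w|=t$, the law of cosines gives
\[
\widetilde V(w)=\frac1{2\pi}\int_0^{2\pi}e^{-T^2|w-Te_\theta|^2/2}d\theta=e^{-T^2(t-T)^2/2}\,h(2T^3t).
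\]
Let $\beta\in\{0,\alpha\}$. In polar coordinates, with $t=T+u/T$ and $x=2T^3t$,
\[
T^4e^{-2\beta T^r}\|V\|_\beta^2=\frac1{4\pi}\int_{-T^2}^\infty xh(x)^2\,e^{-u^2+2\beta(t^r-T^r)}du .
\]
We have $t^r-T^r\le(t^2-T^2)_+\le2|u|+u^2/T^2$, so for large $T$ the integrand is at most $Ce^{-u^2/2+4\beta|u|}$. For fixed $u$, the difference $t^r-T^r$ tends to $0$ if $r<2$ and to $2u$ if $r=2$. By dominated convergence, the right side tends to $c_0=\sqrt\pi/(4\pi^2)$ if $r<2$, and to $c_0e^{4\beta^2}$ if $r=2$.
\end{proof}

\subsection{Proof of conditions \eqref{c1}, \eqref{c2} and \eqref{c3}}

\paragraph{Proof of \eqref{c1}.}
By Lemma~\ref{norm}, for large $T$,
\begin{equation}\label{eps}
0<\eps\le CT^2e^{-\alpha T^r}\le1/2 .
\end{equation}
Lemma~\ref{pos}, averaged over rotations, shows that $W_0$ and $W_1$ are rotation-invariant Wigner functions. Both have norm at most $\|W_0\|_\alpha+\eps\|V\|_\alpha=\sqrt L$.

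\paragraph{Proof of \eqref{c2}.}
Since $\widetilde W_0$ and $\widetilde V$ are positive,
\[
(1+\eps m)^2\|W_1\|_0^2\ge\|W_0\|_0^2+\eps^2\|V\|_0^2 .
\]
As $\|W_1\|_0^2\le L$, it follows that $\|W_1\|_0^2-\|W_0\|_0^2\ge\eps^2\|V\|_0^2-Cm$. By Lemma~\ref{norm}, $\eps^2\|V\|_0^2\sim\mu Le^{-2\alpha T^r}$, and $m=e^{-T^4/2}$ is negligible in comparison.

\paragraph{Proof of \eqref{c3}.}
Both $W_0$ and $W_1$ are probability densities. Let $Z$ have density $W_0$, and let $Y'=Z\cdot e_\Phi+\sqrt{2a}\,\xi$. Then
\[
\Lambda=E\Big[\frac{W_1(Z)}{W_0(Z)}\Bigm|Y',\Phi\Big]=1+\frac{\eps}{1+\eps m}\big(E[J(Z)\mid Y',\Phi]-m\big).
\]
Given $(Y',\Phi)$, the components of $Z$ along and across $e_\Phi$ are independent Gaussian variables. Their variances are $\sigma^2$ and $T^2$, where
\begin{equation}\label{sigma}
\sigma^2=\frac{2aT^2}{T^2+2a}\le2a,\qquad \frac{T^2\sigma^2}2\ge aT^2-2a^2 .
\end{equation}
So $Z\cdot e_\theta$ has conditional variance $\sigma^2+(T^2-\sigma^2)\sin^2(\theta-\Phi)$. We apply \eqref{gauss}, bound the cosine by $1$, and average over $\theta$:
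\[
\big|E[J(Z)\mid Y',\Phi]\big|\le e^{-T^2\sigma^2/2}\,h\big(T^2(T^2-\sigma^2)/2\big)\le CT^{-2}e^{-aT^2}.
\]
The same bound holds for $m=E J(Z)$. With \eqref{eps} we get $|\Lambda-1|\le Ce^{-aT^2-\alpha T^r}$, which is \eqref{c3}. This completes the proof of Theorem~\ref{th:main}. \qed

\section{Proof of part 2 of Theorem~\ref{th:false}}\label{s:false}

Without phase invariance, many narrow ranges of phases can be perturbed independently. We give these perturbations random signs, following Ingster's method \cite{IS}.

Let $T$ solve $\psi(T)+\alpha T^r/2=\log n$, with $n$ large. Put $M=\lceil e^{\alpha T^r}\rceil$, $s=MT$ and $\theta_j=\pi j/M$ for $1\le j\le M$. Let $G_j$ be the rotation of $g_{T^2}(q)g_{s^2}(p)$ by the angle $\theta_j$, and let $G_0(z)=g_{2T^2}(q)g_{2T^2}(p)$. For $\omega$ uniform on $\{-1,1\}^M$, define
\[
F=\frac{G_0}2+\frac1{2M}\sum_{j=1}^MG_j,\qquad
V_j(z)=\frac{G_j(z)\sin(Tz\cdot e_{\theta_j})}{4M},\qquad
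S_\omega=\sum_{j=1}^M\omega_jV_j .
\]
By Lemma~\ref{pos}, $F$ and $F+S_\omega$ are Wigner functions. Since $F$ is even and $S_\omega$ is odd, $\|F+S_\omega\|_0^2=\|F\|_0^2+\|S_\omega\|_0^2$. Since $0\le\widetilde F\le\widetilde W_0$, we have $\|F\|_\alpha\to0$.

\paragraph{Smoothness and separation.}
A Gaussian integral gives $\|V_j\|_0^2=(1-e^{-T^4})/(128\pi M^3T^2)$. The transform $\widetilde V_j$ is a combination of the translates of $\widetilde G_j$ by $\pm Te_{\theta_j}$. Using $t^r-T^r\le(t^2-T^2)_+$ again,
\[
\|V_j\|_\alpha^2\le\frac{Ce^{2\alpha T^r}}{M^2}\iint e^{-T^2u^2-s^2v^2+2\alpha(2T|u|+u^2+v^2)}du\,dv\le\frac C{MT^2}.
\]
Thus $E_\omega\|S_\omega\|_\alpha^2\le CT^{-2}$, and $F+S_\omega\in\A$ with probability tending to one. Put
\[
\Delta=\tfrac12E_\omega\|S_\omega\|_0^2\ge cT^{-2}e^{-2\alpha T^r}.
\]
Expanding the fourth power shows that $E_\omega\|S_\omega\|_0^4\le3(2\Delta)^2$. By the Paley--Zygmund inequality, $\|S_\omega\|_0^2\ge\Delta$ with probability at least $1/12$. So for large $n$ the set
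\[
\Omega=\{\omega:F+S_\omega\in\A,\ \|S_\omega\|_0^2\ge\Delta\}
\]
has probability at least $1/13$.

\paragraph{Likelihood ratios.}
Given $\Phi=\phi$, the density of $Y'$ under $G_j$, $j\ge1$, is $g_{v_j}$, where
\[
v_j=T^2\cos^2(\phi-\theta_j)+s^2\sin^2(\phi-\theta_j)+2a .
\]
Under $F$ it is $p_F=\frac12g_{2T^2+2a}+\frac1{2M}\sum_jg_{v_j}$. The likelihood ratio of $F+S_\omega$ to $F$ for one observation is $1+\sum_j\omega_j\zeta_j$, where $E_F\zeta_j=0$ and, by \eqref{gauss},
\[
|\zeta_j|\le\frac{g_{v_j}}{4Mp_F}\,e^{-T^2\sigma_j^2/2},\qquad
\sigma_j^2=T^2\Big(1-\frac{T^2\cos^2(\phi-\theta_j)}{v_j}\Big).
\]
The sets $I_j=\{\phi:|\sin(\phi-\theta_j)|<1/M\}$ are disjoint, and each has probability at most $1/M$. There are two cases.
\begin{itemize}
\item On $I_j$ we have $T^2+2a\le v_j\le2T^2+2a$. Hence $g_{v_j}\le2\sqrt2\,p_F$ and $\sigma_j^2\ge\sigma^2$, and \eqref{sigma} gives $|\zeta_j|\le CM^{-1}e^{-aT^2}$.
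\item Outside $I_j$ we have $g_{v_j}\le2Mp_F$ and $\sigma_j^2\ge T^2/2$, so $|\zeta_j|\le e^{-T^4/4}$.
\end{itemize}
Consequently $E_F\zeta_j^2\le CM^{-3}e^{-2aT^2}$, and $|E_F\zeta_j\zeta_k|\le Ce^{-T^4/4}$ for $j\ne k$.

\paragraph{Conclusion.}
Let $P_0$ be the law of the sample under $F$. Let $P_1$ be the average over $\omega\in\Omega$ of its laws under $F+S_\omega$. The argument for \eqref{two} applies unchanged to this mixture. If $\omega'$ is an independent copy of $\omega$, then
\begin{align*}
K&\le13^2E_{\omega,\omega'}\Big(1+\sum_{j,k}\omega_j\omega_k'E_F\zeta_j\zeta_k\Big)^n
\le13^2\exp\big(CnM^2e^{-T^4/4}\big)\prod_{j}\cosh\big(nE_F\zeta_j^2\big)\\
&\le C\exp\big(Cn^2M^{-5}e^{-4aT^2}\big)\le C .
\end{align*}
We used $nM^2\le e^{CT^2}$ and $n^2=e^{4aT^2+5\alpha T^r}\le M^5e^{4aT^2}$. Now \eqref{two} gives
\[
\varphi_n^{-2}\R^*(\A)\ge cT^{-4}e^{4\alpha(T_n^r-T^r)}.
\]
Both $T$ and $T_n$ are of order $\sqrt{\log n}$, and $\psi(T_n)-\psi(T)=\alpha T^r/2-b_n\sim\alpha T^r/2$. Between $T$ and $T_n$, the derivative of $\psi(t)$ with respect to $t^r$ is at most $CT^{2-r}$. Hence $T_n^r-T^r\ge cT^{2r-2}$, and the last display tends to infinity when $r>1$. \qed

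\end{document}
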